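# LIPSCHITZ SUBANALYTIC FUNCTIONS ARE DIFFERENCES OF CONVEX FUNCTIONS, WITH A DUALITY THEOREM FOR SUBANALYTIC MULTIPLE OBJECTIVE PROBLEMS

Claude

*Autonomous unpublished manuscript*

Every Lipschitz globally subanalytic function on $R^n$, and in particular every Lipschitz semialgebraic function, is shown to be the difference of two Lipschitz convex functions. The constants are uniform in subanalytic families. It follows that the frontier of a multiple objective problem with subanalytic image, if nonempty, is the graph of such a difference. For linear fractional problems the constants depend only on the numbers of variables, constraints and objectives. For each bound on the tradeoffs a dual of a subanalytic problem is then obtained, without concavity assumptions, in which properly efficient primal solutions obeying the bound give properly efficient dual solutions.

## 1. Introduction

Weir [14] studied proper efficiency and duality for the simultaneous maximization of several ratios. His arguments, like the later conjugate duality of Boţ, Chares and Wanka [2], pass to a concave problem which changes with the efficient point considered. The frontier as a whole need not bound a convex set, even for linear ratios. It is natural to ask whether a single convex correction restores convexity along the entire frontier. This amounts to asking whether the frontier is the graph of a d.c. function, that is, a difference of convex functions.

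The d.c. functions are closed under composition (Hartman [7]) and under continuous selection from finite families (Veselý and Zajíček [13]). Bačák and Borwein [1] survey many examples. Nouiehed, Pang and Razaviyayn [11] treat piecewise smooth functions, and values of quadratic programs whose matrices are fixed. For piecewise functions these criteria require each piece to extend, smoothly or as a d.c. function, beyond the region where it is used. A fractional frontier is governed by a program whose matrix varies, and its pieces are algebraic functions whose second derivatives may be unbounded.

In this paper the question is settled for subanalytic problems by a general theorem: *every Lipschitz globally subanalytic function on $R^n$ is a difference of two Lipschitz convex functions* (Theorem 3). Thus a semialgebraic function on an open convex set is d.c. exactly when it is locally Lipschitz. The result is elementary for one variable and appears to be new in general. It covers, for instance, the distance to any nonempty semialgebraic set and the value of a matrix game as a function of all its payoffs.

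The proof combines a preparation theorem with a suitable choice of axis, an idea from Parusiński's work on Lipschitz stratification [12]. Its use of orders of magnitude is in the spirit of Halupczok and Yin [5]. It gives no numerical value for the constants. Section 3 applies the theorem to frontiers and shows that convexity of the feasible set cannot replace subanalyticity. Section 4 gives the dual problem.

## 2. Differences of convex functions

Throughout, *subanalytic* means globally subanalytic. This class contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes. It is closed under finite unions, complements, products and projections, and hence under the formation of closures, derivatives, infima and distances [4]. All sets and functions up to the end of the proof of Theorem 3 are subanalytic.

Points are written $(t,x)\in R^p\times R^n$, where the parameter $t$ is usually suppressed. Convexity, gradients, distances, closures and boundaries refer to $x$, with $t$ fixed. *Lipschitz constants and other bounds are always independent of $t$.*

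A set is *thin* if each of its fibres has empty interior. Boundaries of sets are thin, as are closures and finite unions of thin sets. We write $d_Z$ for the distance to a closed thin set $Z$, whose fibres are always taken to be nonempty. If $h$ has Lipschitz constant $L$ on a set $\Omega$, then

$$x\mapsto\inf\{h(v)+L|x-v| : v\in\Omega_t\} \tag{1}$$

extends $h$ to a Lipschitz function on the whole space; we take the value $0$ when $\Omega_t$ is empty. The extension is convex if $h$ and the fibres $\Omega_t$ are convex.

Three known results will be used.

**(A) Cell decomposition** [4]. The space can be partitioned into finitely many $C^2$ cells, compatibly with finitely many given sets, so that finitely many given functions are $C^2$ on each cell. In particular a function is $C^2$ in $x$ off a closed thin set, and a subset of a line is a finite union of points and intervals.

**(B) Quasi-convex decomposition** (Kurdyka and Parusiński [9, Section 1]; see also [8]). Every set is a finite union of sets in each fibre of which any two points are joined by an arc of length at most a constant times their distance.

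**(C) Preparation** (Parusiński [12], Lion and Rolin [10]). Write $x=(x',y)$ with $y\in R$, and let $a$ be a function. The space is the union of a thin set and finitely many pieces, on each of which

$$a=\omega_0\,U(\omega_1,\dots,\omega_N),\qquad \omega_i=a_i(t,x')\,|y-\xi(t,x')|^{r_i}. \tag{2}$$

Here $y\ne\xi$, the $r_i$ are rational, and $(\omega_1,\dots,\omega_N)$ takes values in a compact set near which $U$ is analytic and nowhere zero.

Note that if $a$ is bounded in (2), then so is $\omega_0$. In that case $a=\Phi(\omega_0,\dots,\omega_N)$, where $\Phi$ is analytic near a compact set containing all values of its argument.

Let $\mathcal D$ be the vector space of differences $f=P-Q$ of Lipschitz convex functions. A *control* for $f$ is a Lipschitz function $W$ such that $W+f$ and $W-f$ are convex. A Lipschitz function belongs to $\mathcal D$ if and only if it has a control: take $W=P+Q$ in one direction, and write $f=W-(W-f)$ in the other.

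The first lemma is a uniform version of results in [7] and [13].

LEMMA 1. *Let $f_1,\dots,f_N\in\mathcal D$.*

*(i) If $\sigma:R^N\to R$ is sublinear, then $\sigma(f_1,\dots,f_N)\in\mathcal D$.*

*(ii) If $f$ is Lipschitz and, at each point outside a thin set, equals one of the $f_i$, then $f\in\mathcal D$.*

Proof. Let $W_i$ be a control for $f_i$.

(i) The function $\sigma$ is a supremum of linear forms whose coefficients are bounded in modulus by some $L$. Hence $\sigma(f_1,\dots,f_N)+L\sum W_i$ is a supremum of convex functions. It is Lipschitz, and so is the convex function $L\sum W_i$.

(ii) By continuity $f$ equals one of the $f_i$ at every point. Put

$$W=\sum_i W_i+\sum_{i<j}\bigl(W_i+W_j+|f_i-f_j|\bigr).$$

Each summand is convex and Lipschitz. Fix $t$ and restrict to a line. By (A) the line splits into finitely many intervals on each of which $f$ is a single $f_i$, and on these intervals $W\pm f$ are convex.

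Where $f$ passes from $f_i$ to $f_j$, its slope jumps by the jump in the slope of $f_i$ plus the right derivative of $f_j-f_i$. The first term is bounded in modulus by the jump in the slope of $W_i$. Since $f_i=f_j$ at the point, the second is bounded in modulus by the jump in the slope of $|f_i-f_j|$. Thus $W\pm f$ are convex on the line. □

The next lemma collects standard consequences of (A), (B) and (C).

LEMMA 2. *(i) A set on which $\nabla h$ exists and is bounded is covered by a thin set and finitely many sets on each of which $h$ agrees with a Lipschitz function on the whole space.*

*(ii) Every thin set lies in a finite union of graphs $\{x_j=\theta\}$, where $\theta$ is Lipschitz and independent of $x_j$. The index $j$ may vary with the graph.*

*(iii) For every function $a$ there are a closed thin set $Z$ and a constant $C$ such that, off $Z$, $a$ is $C^1$ and*

$$d_Z\,|\nabla a|\le C|a|. \tag{3}$$

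Proof. (i) After removal of a thin set the fibres are open and $h$ is $C^1$. Then $h$ is Lipschitz on each set furnished by (B), and (1) applies.

(ii) Use induction on the largest dimension $d<n$ of a fibre, so that subsets with fibres of smaller dimension may be discarded. By (A) we may suppose that the nonempty fibres are $d$-dimensional $C^1$ manifolds. Subdivide according to which Plücker coordinate of the tangent space has the largest modulus, and apply (A) with the corresponding $d$ coordinates of $x$ listed first. The fibres become graphs of $C^1$ maps with bounded derivatives over open subsets of a coordinate $d$-plane. Now apply (B) and (1) to one component of each map.

(iii) In (2) we have $\partial\omega_i/\partial y=r_i\omega_i/(y-\xi)$. Hence $|y-\xi|\,|\partial a/\partial y|\le C|a|$ in the interior of each piece. Do this with each coordinate in the role of $y$. Let $Z$ contain the graphs of all the functions $\xi$, the boundaries of the pieces, and the exceptional thin sets in (A) and (C). Since $d_Z\le|y-\xi|$, inequality (3) follows. □

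Inequality (3) remains true when $Z$ is enlarged.

THEOREM 3. *Let $f:R^p\times R^n\to R$ be subanalytic, and suppose that $f(t,\cdot)$ has a Lipschitz constant independent of $t$. Then there are subanalytic functions $P,Q$ and a constant $C$ such that $f=P-Q$ and, for every $t$, both $P(t,\cdot)$ and $Q(t,\cdot)$ are convex with Lipschitz constant $C$.*

Proof. We use induction on $n$. Call a set *good* if $f$ agrees on it with a member of $\mathcal D$. By Lemma 1(ii) it suffices to cover the space by a thin set and finitely many good sets.

For $n=1$, (A) gives a covering by a thin set and finitely many cells whose fibres are intervals, with $f$ convex or concave on each cell. Applying (1) to $f$ or $-f$ shows that these cells are good.

Let $n\ge2$, and suppose that there is no such covering. Then the good sets and the thin sets generate a proper ideal in the Boolean algebra of subanalytic sets. Hence this algebra has an ultrafilter $\mathcal U$ containing no good set and no thin set. We shall obtain a contradiction by finding a good set in $\mathcal U$.

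From now on, relations between functions are understood to hold *on some member of $\mathcal U$*. Any finite covering of the space includes a member of $\mathcal U$. Thus every function has a definite sign, any two functions are comparable, and thin sets may be ignored.

Write $a=O(b)$ if $|a|\le C|b|$ in this sense for some real $C$, and call $a$ *bounded* if $a=O(1)$. A bounded function has a *limit* $\bar a=\inf\{r\in R:a\le r\}$, and $|a-\bar a|<\epsilon$ for every real $\epsilon>0$. Call a function *admissible* if it agrees on a member of $\mathcal U$ with an element of $\mathcal D$. We must prove that $f$ is admissible.

*Step 1. Choice of an axis.* The distance to a Lipschitz graph $\{x_j=\theta\}$ is at least a positive constant times $|x_j-\theta|$. By Lemma 2(ii), for each closed thin set $Z$ there are therefore an index $j$ and a Lipschitz function $\theta$, independent of $x_j$, with $x_j-\theta=O(d_Z)$.

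A single index serves for all $Z$. Indeed, if each index $j$ failed for some $Z_j$, then every index would fail for $Z_1\cup\dots\cup Z_n$. Denote this coordinate by $y$ and the others by $x'$.

A *base function* is a function of $(t,x')$ alone. By Lemma 2(i) in dimension $n-1$ and the induction hypothesis,

$$\text{every base function with bounded gradient is admissible.} \tag{4}$$

A *gauge* is a function $u=|y-\theta|$, where $\theta$ is a Lipschitz base function. Gauges are positive and admissible. By the choice of axis,

$$\text{for every closed thin set } Z \text{ there is a gauge } u=O(d_Z). \tag{5}$$

Given a gauge, write $\hat x=(x',\theta)$. Then $f(\hat x)$ is a Lipschitz base function. By (4) it is enough to find a gauge for which $f(x)-f(\hat x)$ is admissible.

*Step 2. Three rules.* For a positive admissible function $u$ define

$$A(u)=\{b : b \text{ is bounded and } ub \text{ is admissible}\}.$$

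**(a)** *Let $b=(b_1,\dots,b_N)$ have components in $A(u)$ and values in a compact convex set $K$. If $\phi$ is a difference of Lipschitz convex functions on $K$, then $\phi(b)\in A(u)$.*

It suffices to consider convex $\phi$. The function $(s,v)\mapsto s\phi(v/s)$ is convex, positively homogeneous and Lipschitz on the cone $\{s>0,\ v\in sK\}$. Formula (1) extends it to a sublinear function $\sigma$. Then $u\phi(b)=\sigma(u,ub_1,\dots,ub_N)$ is admissible by Lemma 1(i).

Rule (a) applies whenever $\phi$ is analytic near the limit of $b$. For this, take $K$ to be a small cube about the limit and write $\phi=(\phi+L|\cdot|^2)-L|\cdot|^2$ with $L$ large. In particular $A(u)$ is a ring.

**(b)** *If $u$ and $\delta$ are positive and admissible and $u=O(\delta)$, then $u/\delta\in A(\delta)$ and $A(\delta)\subseteq A(u)$.*

The first assertion is immediate. The second follows from $ub=\delta\,(u/\delta)\,b$ and the ring property.

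**(c)** *If $\delta$ is a positive Lipschitz base function and $c$ is a bounded base function with $\delta\nabla c=O(1)$, then $c\in A(\delta)$.*

This is (4) applied to $\delta c$.

*Step 3. The case of a small gauge.* Apply (C) to the bounded function $\partial f/\partial y$, defined as $0$ where the derivative does not exist. Throughout one piece $\Omega\in\mathcal U$ we have

$$\frac{\partial f}{\partial y}=\Phi(\omega_0,\dots,\omega_N),\qquad \omega_i=a_iw^{r_i},\qquad w=|y-\xi|, \tag{6}$$

where the argument of $\Phi$ lies in a compact set $K_0$ near which $\Phi$ is analytic. Choose a closed thin set $Z$ containing the boundary of $\Omega$ and the graph of $\xi$, such that off $Z$ the function $f$ is $C^1$ and (3) holds for $w$ and all the $\omega_i$.

Suppose that some gauge $u=|y-\theta|$ satisfies $u\le d_Z/3$. The segment from $x$ to $\hat x$ then misses $Z$, and so lies in $\Omega$. Consider the base functions

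$$\delta=d_Z(\hat x),\qquad w_0=w(\hat x),\qquad c_i=\omega_i(\hat x).$$

The function $\delta$ is Lipschitz, $w_0\ge\delta\ge2u$, and the $c_i$ are bounded. Inequality (3) at $\hat x$ and the chain rule give

$$\delta\nabla c_i=O(1),\qquad \delta\nabla w_0=O(w_0).$$

By (c), the functions $c_i$ and $\delta/w_0$ belong to $A(\delta)$. By (b), so does

$$\epsilon=\frac{y-\theta}{\theta-\xi}=\pm\frac u\delta\cdot\frac{\delta}{w_0},$$

and $|\epsilon|\le\frac12$. Integrating (6) along the segment gives

$$f(x)-f(\hat x)=(y-\theta)\,G(c_0,\dots,c_N,\epsilon),$$

where

$$G(c,\epsilon)=\int_0^1\Phi\bigl(c_0(1+s\epsilon)^{r_0},\dots,c_N(1+s\epsilon)^{r_N}\bigr)\,ds .$$

Since $K_0$ is closed, the argument of $\Phi$ lies in $K_0$ for all $s\in[0,1]$ also when $(c,\epsilon)$ is replaced by its limit. Hence $G$ is analytic near that limit. By (a) and (b), $G(c,\epsilon)\in A(\delta)\subseteq A(u)$. Thus $f(x)-f(\hat x)$ is admissible.

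*Step 4. The remaining case.* Suppose now that every gauge exceeds $d_Z/3$. Using (5), fix a gauge $u=|y-\theta|=O(d_Z)$. Then $u=O(u_1)$ for every gauge $u_1$, and (5) gives

$$u=O(d_{Z_1})\quad\text{for every closed thin set } Z_1. \tag{7}$$

We show that $A(u)$ contains every bounded function. Applied to $(f(x)-f(\hat x))/u$, this will finish the proof.

Let $a$ be any base function. Lemma 2(iii) in dimension $n-1$ supplies a distance function $\delta$, which is also the distance to a thin cylinder in $R^p\times R^n$. By (7), $\delta$ is a positive Lipschitz base function with

$$\delta\nabla a=O(a),\qquad u=O(\delta). \tag{8}$$

By (b) and (c), all bounded base functions therefore belong to $A(u)$.

Next consider a bounded function $au^r$, where $a$ is a nonzero base function and $r\neq0$ is rational. For a suitable integer $q\ge3$ it is, up to sign, a positive integral power of one of

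$$(u/\alpha)^{1/q}\ \text{ with } u=O(\alpha),\qquad\qquad (\beta/u)^{1/q}\ \text{ with } \beta=O(u),$$

where $\alpha$ and $\beta$ are positive base functions. We show that both belong to $A(u)$.

For the first, take $\delta$ as in (8) for $\alpha$, and let $\gamma$ be the smaller of $\alpha$ and $\delta$. By (8), $\nabla\gamma=O(1)$ and $u=O(\gamma)$, so $\gamma$ is admissible and $u/\gamma\in A(\gamma)$. Rule (a), with $\phi(s)=s^{1+1/q}$, shows that $\gamma\phi(u/\gamma)=u(u/\gamma)^{1/q}$ is admissible. Thus $(u/\gamma)^{1/q}\in A(u)$. Multiplication by the bounded base function $(\gamma/\alpha)^{1/q}$ gives $(u/\alpha)^{1/q}\in A(u)$.

For the second, take $\delta$ as in (8) for $\beta$, and put $s=u/\delta$ and $c=(\beta/\delta)^{1/q}$. Both are bounded, and

$$\delta\nabla c=\frac cq\Bigl(\frac{\delta\nabla\beta}{\beta}-\nabla\delta\Bigr)=O(1).$$

Hence $s,c\in A(\delta)$. For some real $L>0$ the pair $(s,c)$ takes values in the compact convex set

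$$K=\{(s,c): 0\le s\le L,\ c\ge0,\ c^q\le Ls\}.$$

Put $\kappa=1-1/q$, so that $\frac23\le\kappa<1$, and let $\phi(s,c)=cs^\kappa$. The function $\phi$ is Lipschitz on $K$, because $cs^{-1/q}$ is bounded there. The function $P_0=c^2+s^{2\kappa}$ is convex and Lipschitz on $K$. In the interior of $K$ the Hessian of $P_0-\phi$ is

$$\begin{pmatrix}2\kappa(2\kappa-1)s^{2\kappa-2}+\kappa(1-\kappa)cs^{\kappa-2}&-\kappa s^{\kappa-1}\\ -\kappa s^{\kappa-1}&2\end{pmatrix}.$$

Its determinant is at least $\kappa(7\kappa-4)s^{2\kappa-2}>0$, so $P_0-\phi$ is convex. By (a), $\delta\phi(s,c)=u(\beta/u)^{1/q}$ is admissible. We have now shown that every bounded function $au^r$ belongs to $A(u)$.

Finally let $b$ be any bounded function. By (C) it is an analytic function of bounded terms $aw^r$, where $a$ is a base function and $w=|y-\xi|$ for a new base function $\xi$. By (a) it suffices to treat one such term. Applying (7) to the closure of the graph of $\xi$ gives $u=O(w)$. Put $\zeta=\theta-\xi$. There are two possibilities.

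- If $\zeta=O(u)$, then $w=uv$ with $v=\pm1\pm\zeta/u$. Since $u=O(w)$, the limit of $v$ is positive.
- Otherwise $u/|\zeta|$ has limit $0$, and $w=|\zeta|v$ with $v=1\pm u/|\zeta|$.

In both cases $v\in A(u)$ by what has just been proved, and $v$ has a positive limit. Hence $v^r\in A(u)$ by (a). The term $aw^r$ is the product of $v^r$ with $au^r$ or with $a|\zeta|^r$. This second factor is bounded, and so belongs to $A(u)$. Therefore $b\in A(u)$.

In either case $f$ is admissible, contrary to the choice of $\mathcal U$. □

COROLLARY 4. *(i) A subanalytic function on an open convex subset of $R^n$ is d.c. if and only if it is locally Lipschitz.*

*(ii) Suppose that $f:R^n\to R$ has Lipschitz constant $L$, and that its graph is described by sign conditions on at most $N$ polynomials of degree at most $d$. Then $f$ is the difference of two convex functions with Lipschitz constant $C(n,N,d)L$.*

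Proof. (i) Finite convex functions on open sets are locally Lipschitz. Conversely, (1) and Theorem 3 show that a locally Lipschitz subanalytic function is d.c. near each point. A locally d.c. function on an open convex set is d.c. [7].

(ii) By scaling we may take $L=1$. The functions in question form finitely many semialgebraic families, parametrized by the coefficients of the polynomials. Assign the zero function to all other parameter values and apply Theorem 3. □

COROLLARY 5. *A positively homogeneous Lipschitz subanalytic function on $R^n$ is the difference of the support functions of two compact convex sets. This holds in particular for the value of a matrix game of given size, as a function of the payoff matrix.*

Proof. If $f=P-Q$ as in Theorem 3, then

$$f(x)=\lim_{r\to\infty}\frac{P(rx)}r-\lim_{r\to\infty}\frac{Q(rx)}r,$$

and both limits are finite sublinear functions. The value of a game is semialgebraic, positively homogeneous and Lipschitz. □

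## 3. Efficiency and proper efficiency

Consider the problem

(P)  'maximize' $F(x)$ subject to $x\in S$,

where $S\subseteq R^n$ is nonempty and $F:S\to R^k$. We call (P) *subanalytic* if $F(S)$ is subanalytic. A family of problems is subanalytic if their images are fibres of one subanalytic set. For example, the $F_i$ may be ratios of polynomials and $S$ may be given by polynomial inequalities.

The *frontier* of (P) is the boundary of $F(S)-R^k_+$. It contains the values of all efficient points. A feasible point $x_0$ is *properly efficient*, in Geoffrion's sense, if there is $M>0$ such that

$$\max_i\,(F_i(x)-F_i(x_0))\le M\max_j\,(F_j(x_0)-F_j(x))$$

for every $x\in S$ for which the left side is positive. For a minimization problem the definition is applied to the negative of the objective.

Let $e=(1,\dots,1)$. For $0\le\eta\le1/k$ put

$$\sigma_\eta(z)=(1-k\eta)\max_i z_i+\eta\sum_i z_i,\qquad \tau_\eta(z)=\inf_{x\in S}\sigma_\eta(z-F(x)).$$

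Either $\tau_\eta\equiv-\infty$, or $\tau_\eta$ is finite with Lipschitz constant $1$ and satisfies $\tau_\eta(z+se)=\tau_\eta(z)+s$. The frontier is the set $\{\tau_0=0\}$.

The following is a form of the Tchebycheff characterization of proper efficiency; compare Choo and Atkins [3].

LEMMA 6. *Let $x_0\in S$. If $\tau_\eta(F(x_0))=0$ for some $\eta>0$, then $x_0$ is properly efficient with $M=1/\eta$. If $x_0$ is properly efficient with constant $M$, then $\tau_\eta(F(x_0))=0$ whenever $\eta\le1/(k(1+M))$.*

Proof. For $v\in R^k$ put $\ell=\max v_i$ and $g=\max(-v_i)$. Then

$$\bigl(1-(k-1)\eta\bigr)\ell-(k-1)\eta g\ \le\ \sigma_\eta(v)\ \le\ (1-\eta)\ell-\eta g. \tag{9}$$

The equation $\tau_\eta(F(x_0))=0$ means that $\sigma_\eta(v)\ge0$ for every $v=F(x_0)-F(x)$ with $x\in S$. This inequality is automatic when $g\le0$. When $g>0$, the two assertions follow from the right and left halves of (9) respectively. □

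THEOREM 7. *For each subanalytic family of problems (P) there is a constant $C$ with the following property. For every problem in the family and every $\eta\in[0,1/k]$ for which $\tau_\eta$ is finite, there is a convex function $W_\eta:R^k\to R$, with Lipschitz constant $C$, such that*

$$W_\eta(z+se)=W_\eta(z)\ \text{ for all } s\in R,\qquad \tau_\eta+W_\eta\ \text{ is convex.} \tag{10}$$

*In particular each nonempty frontier is the graph, in the direction $e$, of a difference of two convex functions on $e^\perp$ whose Lipschitz constants are bounded throughout the family.*

Proof. Restrict $\tau_\eta$ to $e^\perp$, taking $\eta$ and the parameters of the family as $t$. Use the zero function for those $t$ which give no finite $\tau_\eta$. Theorem 3 writes the result as $P-Q$. Let $\pi$ be the orthogonal projection on $e^\perp$, and put $W_\eta=Q\circ\pi$. Then

$$\tau_\eta(z)+W_\eta(z)=P(\pi z)+\frac1k\sum_i z_i,$$

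which is convex. The frontier is $\{z-\tau_0(z)e : z\in e^\perp\}$. □

Consider in particular

(LFP)  'maximize' $F(x)$ subject to $Ax\le b$,

where $A$ is an $m\times n$ matrix and $F_i(x)=(c_i\cdot x+\alpha_i)/(d_i\cdot x+\beta_i)$. The feasible set is assumed nonempty, and the denominators are assumed positive on it.

COROLLARY 8. *For (LFP) the constant in Theorem 7 depends only on $k$, $m$ and $n$, whether or not the feasible set is bounded. If the feasible set $S$ is fixed and bounded, then $\max_{x\in S}\min_i F_i(x)$ is also a d.c. function of all the coefficients $(c_i,\alpha_i,d_i,\beta_i)$ jointly.*

Proof. The problems (LFP) of given size form one semialgebraic family. For fixed bounded $S$, the coefficients giving positive denominators form an open convex set. On this set the optimal value is semialgebraic and locally Lipschitz, so Corollary 4 applies. □

The fractional form alone does not yield these conclusions.

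EXAMPLE 9. *There is a problem with two linear fractional objectives and a compact convex feasible set for which $\tau_\eta$ fails to be d.c. for all sufficiently small $\eta\ge0$.*

Let $q(s)=\sum_{j\ge1}2^{-j}\cos(2^js)$. This function is nowhere differentiable [6]. It satisfies, uniformly in $s$ [15],

$$q(s+h)+q(s-h)-2q(s)=O(|h|),\qquad q(s+h)-q(s)=O(|h|^{1/2}).$$

Let $\phi$ be a primitive of $3+q$ which is negative on $[1,2]$, so that $2\le\phi'\le4$.

By the first estimate, the mean of $\phi'$ between $r$ and $s$ differs from $\frac12(\phi'(r)+\phi'(s))$ by $O(|s-r|)$. By the second, so does $\sqrt{\phi'(r)\phi'(s)}$. Hence for some $L$ the ratio

$$\rho(r,s)=\frac{\phi(s)-\phi(r)}{(s-r)\sqrt{\phi'(r)\phi'(s)}}$$

satisfies $|\log\rho(r,s)|\le L|s-r|$. Put $a(r)=e^{Lr}\sqrt{\phi'(r)}$ and $b(s)=e^{Ls}/\sqrt{\phi'(s)}$. Let $S$ be the convex hull of the points $(s,-\phi(s)b(s),b(s))$, $1\le s\le2$, and let $F(x)=(x_1,x_2/x_3)$.

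For $s\ne r$ we have

$$a(r)(s-r)-b(s)(\phi(s)-\phi(r))=a(r)(s-r)\bigl(1-e^{L(s-r)}\rho(r,s)\bigr)\le0 .$$

Taking convex combinations gives

$$a(r)\,(F_1(x)-r)+x_3\,(F_2(x)+\phi(r))\le0\qquad\text{for all } x\in S.$$

Thus the points $(r,-\phi(r))$, $1\le r\le2$, are properly efficient values with a common constant $M$. By Lemma 6, $\tau_\eta$ vanishes at all of them when $\eta$ is small.

Write $\tau_\eta(z)=\frac12(z_1+z_2)+T(z_1-z_2)$. Then for $1<r<2$,

$$T'(r+\phi(r))=\frac{\phi'(r)-1}{2(\phi'(r)+1)} .$$

If $\tau_\eta$ were d.c., then $T'$, and hence $q$, would have locally bounded variation on these intervals. This is impossible for a nowhere differentiable function. □

## 4. Duality

Weir [14] requires two things of a dual problem. No primal value may dominate a dual value, and a properly efficient primal point must yield a properly efficient dual point with the same value.

Let (P) be subanalytic, let $\tau_\eta$ be finite, and let $W_\eta$ be the convex function of Theorem 7. Define the convex function

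$$\psi_\eta(\mu)=\sup\{\mu\cdot v-W_\eta(v) : x\in S,\ \sigma_\eta(v-F(x))\le0\},$$

and consider the following problem in the variables $z,\mu\in R^k$:

(D$_\eta$)  'minimize' $z$ subject to $\quad\mu\cdot z-W_\eta(z)\ge\psi_\eta(\mu),\qquad\sum_i\mu_i=1.$

The constraints are convex in $z$ for fixed $\mu$, and convex in $\mu$ for fixed $z$. The function $W_\eta$ depends on the problem and on $\eta$, but not on the efficient point considered.

LEMMA 10. *For every $z\in R^k$,*

$$\tau_\eta(z)=\max\Bigl\{\mu\cdot z-W_\eta(z)-\psi_\eta(\mu) : \sum_i\mu_i=1\Bigr\}. \tag{11}$$

*Hence $z$ is the value of a feasible point of (D$_\eta$) if and only if $\tau_\eta(z)\ge0$.*

Proof. Let $\sum\mu_i=1$. The conjugate of $\tau_\eta+W_\eta$ at $\mu$ is

$$\sup\{\mu\cdot z-W_\eta(z)-\sigma_\eta(z-F(x)) : z\in R^k,\ x\in S\}.$$

The substitution $v=z-\sigma_\eta(z-F(x))e$ turns this into the supremum of $\mu\cdot v-W_\eta(v)$ subject to $x\in S$ and $\sigma_\eta(v-F(x))=0$. That supremum equals $\psi_\eta(\mu)$, since $\mu\cdot v-W_\eta(v)$ increases in the direction $e$.

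By (10), $\tau_\eta+W_\eta$ is a finite convex function whose subgradients all satisfy $\sum\mu_i=1$. Fenchel's inequality, with equality at a subgradient, gives (11). □

THEOREM 11 (Weak Duality). *Let (P) be subanalytic, let $0<\eta\le1/k$, and let $\tau_\eta$ be finite. If $x\in S$ and $(z,\mu)$ is feasible for (D$_\eta$), then it is not the case that $F(x)\ge z$ and $F(x)\ne z$.*

Proof. Otherwise $\tau_\eta(z)\le\sigma_\eta(z-F(x))<0$, contrary to Lemma 10. □

THEOREM 12 (Strong Duality). *Let (P) be subanalytic, let $x_0$ be properly efficient with constant $M$, and let $0<\eta\le1/(k(1+M))$. Then $\tau_\eta$ is finite and there is $\mu_0$ such that $(F(x_0),\mu_0)$ is properly efficient for (D$_\eta$). Moreover $x_0$ maximizes $\mu_0\cdot F(x)-W_\eta(F(x))$ over $S$.*

*Conversely, if $x_0\in S$ and $(F(x_0),\mu_0)$ is feasible for some (D$_\eta$) with $\eta>0$, then $x_0$ is properly efficient for (P).*

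Proof. By Lemma 6, $\tau_\eta(F(x_0))=0$. Lemma 10 then gives $\mu_0$ such that $(F(x_0),\mu_0)$ is dual feasible. For every $x\in S$,

$$\mu_0\cdot F(x_0)-W_\eta(F(x_0))\ge\psi_\eta(\mu_0)\ge\mu_0\cdot F(x)-W_\eta(F(x)).$$

If $(z,\mu)$ is any dual feasible point, then $0\le\tau_\eta(z)\le\sigma_\eta(z-F(x_0))$. The right half of (9) gives

$$\eta\max_i\,(F_i(x_0)-z_i)\le(1-\eta)\max_j\,(z_j-F_j(x_0)).$$

Thus $(F(x_0),\mu_0)$ is properly efficient for (D$_\eta$), with constant $1/\eta$.

For the converse, dual feasibility gives $\tau_\eta(F(x_0))\ge0$. The reverse inequality always holds, and Lemma 6 applies. □

REMARK 13. If $F$ is concave and $S$ is convex, one may take $W_\eta=0$. Then (D$_\eta$) is the usual weighted sum dual with weights $\mu_i\ge\eta$. In general, any representation (11) with $W_\eta$ convex forces $\tau_\eta$ to be d.c. By Example 9, such a representation can therefore fail for fractional problems which are not subanalytic.

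REMARK 14. The bound $\eta>0$ is needed even for linear problems. When $(x_1,x_2)$ is 'maximized' subject to $x_1\le0$ and $x_1+x_2\le0$, the origin is properly efficient. But $(\epsilon,-1)$ is a value of (D$_0$) for every $\epsilon>0$, so the origin is not properly efficient for that dual. For small $\epsilon$ these points also satisfy the constraints of the dual in [14], with weights proportional to $(1,\epsilon)$. The proper efficiency asserted in [14, Theorem 11] should thus be understood with the weights held fixed, as they are in its proof.
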